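# Finite-Time Average Consensus of Second-Order Multi-Agent Systems on Every Network by Two-Tap Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much memory a time-invariant linear protocol needs to reach consensus in finitely many steps when the agents may use different control parameters. For second-order agents, two taps give exact average consensus on every strongly connected network, whatever its size and weights, and one tap does not suffice in general. More generally, $n$ taps allow arbitrary pole assignment together with exact averaging for all controllable single-input agents of order $n$, and $n$ is optimal for integrator chains. If the consensus value is not prescribed, the optimal number of taps is zero for even $n$ and one for odd $n$. Thus the optimal convergence rate is zero, and the Laplacian eigenratio imposes no limit on it. The proofs rest on a real version of Friedland's inverse eigenvalue theorem.

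**Index Terms.** Multi-agent systems, second-order, memory, finite-time consensus, pole assignment.

## I. Introduction

The speed of consensus in a multi-agent system (MAS) is usually expressed through the ratio $\kappa=\lambda_N/\lambda_2$ of the extreme nonzero Laplacian eigenvalues. Xiao and Boyd [1] gave the best constant gain for first-order agents. You and Xie [2] showed that $\kappa$ also limits how unstable an agent may be if a common gain is to produce consensus.

Memory improves the dependence on $\kappa$. Yi et al. [3] and Dai et al. [4] found the optimal worst-case memory schemes for first-order agents. For second-order agents, Dai, Yi and Chai [5] proved that one tap of velocity memory lowers the optimal rate from $r_0^*$ to $r_1^*$, where

$$r_0^*=\sqrt{\frac{\kappa-1}{\kappa+1}},\qquad r_1^*=\sqrt{\frac{\sqrt{2\kappa-1}-1}{\sqrt{2\kappa-1}+1}}.$$

Their computations show only small gains from further taps. In all these protocols the agents share their parameters. Montanari et al. [6] observed numerically that agent-dependent gains speed up flocking by 20–40%. This raises the question of how far a short memory can accelerate consensus on a given network.

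Finite-time average consensus is known to be possible at a cost that grows with the network. Sundaram and Hadjicostis [7] and Segarra et al. [8] use local filters whose length can reach the number $N$ of agents. Hendrickx et al. [9] and Dai et al. [10] use time-varying gains, which require a stored schedule and a common clock. In decentralized control, Corfmat and Morse [11] assign all poles by a large compensator in one channel. Ravi et al. [12] obtain low-order compensators for generic plants, but a network of identical agents is not generic.

In this paper we keep the network and its weights fixed, and give each agent constant parameters of its own. The contributions are as follows.

(i) With $n$ taps, agents of order $n$ reach the exact average in $n(2N-1)$ steps on every strongly connected network. Any other disagreement spectrum disjoint from that of the agent can also be assigned (Theorem 3).

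(ii) With fewer than $n$ taps, finite-time average consensus of $n$th-order integrators is impossible on almost every weighted star with $N\ge 3n$ (Theorem 4).

(iii) Finite-time consensus without a prescribed value needs no memory when $n$ is even. When $n$ is odd, one tap is sufficient and in general necessary (Theorem 2).

The closest mathematical result is Friedland's theorem [13]: a matrix with nonzero principal minors can be given any spectrum by a *complex* diagonal multiplier. It fails over the reals. Theorem 1 shows that real solutions do exist for polynomial multipliers of even order when the minors are positive. Topological degree was applied to inverse eigenvalue problems by Alexander [14], and to real pole placement by Eremenko and Gabrielov [15]. The idea of perturbing a nilpotent solution and rescaling comes from Drew et al. [16].

Section II states the problem, and Section III reduces it to polynomial equations. Section IV proves the main results. Section V applies them to formation control, Section VI gives examples, and Section VII concludes.

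## II. Preliminaries and Problem Formulation

### A. Preliminaries

The network has agents $\mathcal V=\{1,\dots,N\}$, $N\ge2$, weights $a_{ij}\ge0$ and Laplacian $\mathcal L$. It is assumed to be strongly connected, which includes all connected undirected networks.

For a matrix $W$, let $[W]_S$ be its principal minor on the index set $S$, with $[W]_\emptyset=1$. For $Q=\operatorname{diag}(q_i)$, multilinearity gives

$$\det\big(\operatorname{diag}(f_i)+QW\big)=\sum_S[W]_S\prod_{i\in S}q_i\prod_{i\notin S}f_i.\tag{1}$$

We have $[\mathcal L]_{\mathcal V}=0$, and all other principal minors of $\mathcal L$ are positive [17]. The numbers $\omega_i=[\mathcal L]_{\mathcal V\setminus\{i\}}$ satisfy $\omega^T\mathcal L=0$. They are all equal for an undirected network.

Let $\mathcal P_m$ be the space of real polynomials of degree less than $m$. For a monic $f$, let $\operatorname{rem}_f$ denote the remainder modulo $f$. Polynomials are identified with their coefficient vectors. We use two standard lemmas.

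**Lemma 1** [18]. A proper continuous map $F:\mathbb R^d\to\mathbb R^d$ has a degree, which is invariant under proper homotopies. For smooth $F$, it is the sum of the signs of the Jacobian over the preimage of any regular value. If the degree is nonzero, then $F$ is onto. In that case, if $U\supset F^{-1}(c)$ is bounded and open, every continuous map that is uniformly close enough to $F-c$ on $\overline U$ has a zero in $U$.

**Lemma 2** [19], [20]. A bounded complex algebraic set is finite. A polynomial map does not increase the dimension of a complex algebraic or real semialgebraic set. It preserves the dimension if its fibers in that set are finite.

### B. Problem Formulation

The agents obey

$$x_i(k+1)=Ax_i(k)+bu_i(k),\qquad x_i\in\mathbb R^n,\quad u_i\in\mathbb R,\tag{2}$$

where $(A,b)$ is controllable and $A$ is invertible. Put

$$p(z)=\det(zI-A),\qquad \phi(z)=\operatorname{adj}(zI-A)\,b.$$

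By controllability, the entries of $\phi$ form a basis of $\mathcal P_n$. The agents are *$n$th-order integrators* if $p=(z-1)^n$. The second-order MAS of [5] has

$$A=\begin{bmatrix}1&\tau\\0&1\end{bmatrix},\qquad b=\begin{bmatrix}0\\ \tau\end{bmatrix}.$$

Agent $i$ measures only $y_i=\sum_j a_{ij}(x_i-x_j)$. The protocol with $M$-tap memory is

$$u_i(k)=-\sum_{m=0}^MK_{im}\,y_i(k-m)+\sum_{m=1}^M\theta_{im}\,u_i(k-m),\tag{3}$$

with constants $K_{im}\in\mathbb R^{1\times n}$ and $\theta_{im}\in\mathbb R$, and with $u_i(k)=0$, $y_i(k)=0$ for $k<0$.

In observable canonical form, (3) needs $M$ scalar registers per agent, initially zero. Conversely, every linear time-invariant controller from $y_i$ to $u_i$ that has $M$ states and starts at rest has the form (3). The protocol of [5] is the case of common parameters with $K_{im}=0$ for $m\ge1$, because its memory term is a combination of past velocity increments.

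**Definition 1.** Let $\bar x=\frac1N\sum_jx_j(0)$ and $e_i(k)=x_i(k)-A^k\bar x$. The MAS reaches *consensus in $k_0$ steps* if $x_i(k)=x_j(k)$ for all $i,j$, all $k\ge k_0$ and all initial states. It reaches *average consensus in $k_0$ steps* if $e_i(k)=0$ for all $i$, all $k\geq k_0$ and all initial states.

We seek the least $M$ for which these properties can be achieved on every network.

## III. Consensus Analysis

Write $\hat f(z)=\sum_{k\ge0}f(k)z^{-k-1}$, and define

$$d_i=z^M-\sum_{m=1}^M\theta_{im}z^{M-m},\qquad K_i=\sum_{m=0}^MK_{im}z^{M-m},\qquad q_i=K_i\phi.$$

Then $\hat u_i=-K_i\hat y_i/d_i$. Every monic real $d_i$ of degree $M$ and every $q_i\in\mathcal P_{n+M}$ arise from some protocol. Put

$$T=\operatorname{diag}(p\,d_i)+Q\mathcal L,\qquad \chi=\frac{\det T}{p}.\tag{4}$$

**Lemma 3.** The function $\chi$ is a monic polynomial of degree $\nu=N(n+M)-n$. The functions $\chi\hat u_i$, $\chi\hat y_i$ and $\chi(\hat x_i-\hat x_j)$ are polynomials. In particular, if $\chi=z^\nu$, consensus is reached in $\nu$ steps.

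*Proof.* The open-loop characteristic polynomial is $\prod_ipd_i$, and the return difference at the inputs is $I+\operatorname{diag}(q_i/(pd_i))\mathcal L$. Hence the closed-loop characteristic polynomial is $\det T$.

The states with $x_1=\dots=x_N$ and zero registers form an invariant subspace, on which the dynamics is $A$. The dynamics on the quotient therefore has characteristic polynomial $\chi$. The signals $u_i$, $y_i$ and $x_i-x_j$ vanish on this subspace, so they are outputs of the quotient system. ∎

We call $\chi$ the *disagreement polynomial*. The largest modulus of its roots is the convergence rate.

For rational functions without poles at the roots of $p$, write $f\equiv g$ if $(f-g)/p$ has no poles there either. For polynomials this is congruence modulo $p$.

**Lemma 4.** Suppose that $\chi$ and all $d_i$ are coprime to $p$. Suppose also that $K_i\equiv\omega_id_i\,g$ for all $i$, with a common row $g\in\mathbb R^{1\times n}$. Then every $\chi\hat e_i$ is a polynomial. Hence $e_i(k)\to0$ if $\chi$ is Schur stable, and average consensus is reached in $\nu$ steps if $\chi=z^\nu$.

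*Proof.* We have $\hat u_i\equiv-\omega_ig\hat y_i$. Since $\omega^T\mathcal L=0$, it follows that $\sum_i\hat u_i\equiv0$. So the polynomial $\chi\sum_i\hat u_i$ is divisible by $p$. By (2),

$$\sum_i\hat e_i=\frac{\phi}{p}\sum_i\hat u_i,$$

so $\chi\sum_i\hat e_i$ is a polynomial. By Lemma 3, so is each $\chi(\hat e_i-\hat e_j)$. ∎

**Remark 1.** With common parameters on an undirected network, the Laplacian mode $\lambda$ has the response $d/(pd+\lambda q)$. Cancel the common factors of $d$ and $q$. Finite-time consensus then requires $pd+\lambda q$ to be a power of $z$. If there are two distinct nonzero eigenvalues, this forces $q=0$, contradicting $p(0)\neq0$. So on such networks no amount of memory gives finite-time consensus with common parameters.

## IV. Finite-Time Consensus

### A. Real Pole Assignment by Diagonal Feedback

We begin with an a priori bound, which also holds for complex parameters.

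**Lemma 5.** Let $W$ range over a compact set of $\ell\times\ell$ matrices, and let $J$ be an index set such that $[W]_S\ne0$ for all these $W$ and all $S\subseteq J$. Let the $f_i$ be monic complex polynomials of degree $m$, and the $q_i$ complex polynomials of degree less than $m$. If the $f_i$, the $q_i$ with $i\notin J$, and the determinant (1) stay bounded, then the $q_i$ with $i\in J$ stay bounded.

*Proof.* Write $q_i=\sum_lq_{il}z^l$ and $|q|=\max_{i,l}|q_{il}|^{1/(m-l)}$. Suppose that $|q|\to\infty$ along a sequence, and put $\epsilon=1/|q|$. Replace $f_i$ and $q_i$ by $\epsilon^mf_i(z/\epsilon)$ and $\epsilon^mq_i(z/\epsilon)$. The new tuple has $|q|=1$, and the determinant $\Delta(z)$ becomes $\epsilon^{m\ell}\Delta(z/\epsilon)$. Along a subsequence we obtain in the limit

$$\det(z^mI+QW)=z^{m\ell},$$

where $S_0=\{i:q_i\ne0\}$ is a nonempty subset of $J$.

Only subsets of $S_0$ contribute to (1). Each nonzero $q_i$ vanishes at $z=0$ to order less than $m$, and $[W]_{S_0}\neq0$. Hence the term $S=S_0$ has strictly lower order at $z=0$ than every other term, and this order is less than $m\ell$. This is a contradiction. ∎

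**Theorem 1.** Let $W\in\mathbb R^{\ell\times\ell}$ have positive principal minors. Let $m$ be even, and let $f_1,\dots,f_\ell$ be monic real polynomials of degree $m$. Then

$$F(q)=\det\big(\operatorname{diag}(f_i)+QW\big),\qquad q\in\mathcal P_m^\ell,$$

is a proper map onto the monic real polynomials of degree $m\ell$. Its degree is

$$\pm\frac{(m\ell/2)!}{\big((m/2)!\big)^{\ell}}.\tag{5}$$

*Proof.* By (1), the matrices $W_t=(1-t)I+tW$, $0\le t\le1$, have positive principal minors. Lemma 5 shows that replacing $W$ by $W_t$ gives a proper homotopy. It therefore suffices to compute the degree for $W=I$. In that case $F=h_1\cdots h_\ell$, where the $h_i=f_i+q_i$ are arbitrary monic real polynomials of degree $m$.

Choose a target with $m\ell$ distinct nonreal roots. Its preimages correspond to the ways of distributing its $m\ell/2$ real quadratic factors among $h_1,\dots,h_\ell$. Their number is the absolute value of (5).

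Expressed through the roots, the Jacobian of multiplication is a quotient of Vandermonde determinants. It equals

$$\sigma\prod_{i<j}\operatorname{Res}(h_i,h_j),$$

where the sign $\sigma$ depends only on $m$ and $\ell$. At each preimage the roots of $h_i$ come in conjugate pairs, so

$$\operatorname{Res}(h_i,h_j)=\prod_{h_i(\zeta)=0,\ \operatorname{Im}\zeta>0}|h_j(\zeta)|^2>0.$$

All preimages thus have the same sign, and Lemma 1 finishes the proof. ∎

### B. Consensus with at Most One Tap

**Theorem 2.** Consider the MAS (2)–(3).

(i) Let $n+M$ be even, and let $\chi^*$ be any monic real polynomial of degree $(N-1)(n+M)$. There is a protocol with $u_1=0$ and $\chi=z^M\chi^*$. In particular, consensus can be reached in $(N-1)(n+M)$ steps.

(ii) Let $n$ be odd and $M=0$. If the network is undirected and no agent is adjacent to all the others, then no protocol reaches consensus in finite time.

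*Proof.* (i) Take $K_1=0$ and $d_i=z^M$ for all $i$. Let $\mathcal L'$ and $Q'$ be obtained by deleting the first row and column. Then

$$\chi=z^M\det(pz^MI+Q'\mathcal L').$$

The principal minors of $\mathcal L'$ are positive, so Theorem 1 gives the required $q_2,\dots,q_N$. The factor $z^M$ belongs to the unused registers of agent 1. Removing them and taking $\chi^*$ to be a power of $z$ gives the step count, as in Lemma 3.

(ii) Write $\mathcal L=RR^T$ with $R\in\mathbb R^{N\times(N-1)}$. Then $\chi=\det Y$, where

$$Y(z)=p(z)I+R^TQ(z)R.$$

There are no registers, so finite-time consensus means that the quotient dynamics is nilpotent. Thus $Y(t)$ is nonsingular for real $t\ne0$.

The matrix $Y(t)$ is symmetric. Since $n$ is odd, it is negative definite near $-\infty$ and positive definite near $+\infty$. It is therefore negative definite for all $t<0$ and positive definite for all $t>0$. Hence $Y(0)=0$.

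With the diagonal matrix $C=-Q(0)/p(0)$, this gives $R^TCR=I$, and so $\mathcal L(I-C\mathcal L)=0$. Consequently $I-C\mathcal L=\mathbf 1\pi^T$ for some $\pi$ with $\pi^T\mathbf 1=1$. Choose $j$ with $\pi_j\ne0$. Then $C_{ii}a_{ij}=\pi_j\neq0$ for every $i\ne j$, so agent $j$ is adjacent to all the others. This contradicts the assumption. ∎

**Remark 2.** If all eigenvalues of $A$ lie on or outside the unit circle, a common static gain can give consensus on an undirected network only if $|\det A|<(\kappa+1)/(\kappa-1)$ [2]. Theorem 2 removes this restriction, with no memory at all when $n$ is even.

### C. Average Consensus with $n$ Taps

In Theorem 2 the network follows agent 1. To obtain the average, the congruences of Lemma 4 must hold together with the pole assignment. Theorem 1 does not apply directly, because every agent must now act and $\mathcal L$ is singular.

**Theorem 3.** Consider the MAS (2) on any strongly connected network, and let $\nu=n(2N-1)$. Let $\chi^*$ be any monic real polynomial of degree $\nu$ that is coprime to $p$. There is a protocol (3) with $M=n$ such that $\chi=\chi^*$ and the hypotheses of Lemma 4 hold. In particular, average consensus can be reached in $n(2N-1)$ steps.

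*Proof.* Put $\mu=2n(N-1)$. For a monic $f$ of degree $n$, $\gamma\in\mathcal P_n$ and $q\in\mathcal P_{2n}^N$, define the monic polynomials

$$d_i=f+\omega_i^{-1}\operatorname{rem}_f(\gamma q_i).\tag{6}$$

Expand $\det(\operatorname{diag}(fd_i)+Q\mathcal L)$ by (1). The term $S=\mathcal V$ is zero, and the terms with $|S|\le N-2$ are divisible by $f^2$. The remaining terms sum to $f\sum_i\omega_id_i\prod_{j\ne i}q_j$. By (6),

$$\det\big(\operatorname{diag}(fd_i)+Q\mathcal L\big)=f\Big(f\,H(f,\gamma,q)+\operatorname{rem}_f(N\gamma q_1\cdots q_N)\Big).\tag{7}$$

Here $H$ is monic of degree $\mu$ and depends polynomially on its arguments. The map $H_0(q)=H(z^n,0,q)$ satisfies

$$\det(z^{2n}I+Q\mathcal L)=z^{2n}H_0(q).$$

Write $q=(q_1,q')$.

*Step 1: for every real $q_1$, the map $H_0(q_1,\cdot)$ is proper and has nonzero degree.* By Lemma 5 with $J=\mathcal V\setminus\{1\}$, the homotopy $H_0(tq_1,\cdot)$, $0\le t\le1$, is proper. At $t=0$ it equals $\det(z^{2n}I+Q'\mathcal L')$. Since $2n$ is even, Theorem 1 applies to this map.

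*Step 2: there is a real $q_1$ such that every solution of $H_0(q_1,q')=z^\mu$ has $q_j(0)\ne0$ for all $j\in\mathcal V$.* For each $j$, consider the complex algebraic set

$$Z_j=\{q\in\mathbb C^{2nN}:\ H_0(q)=z^\mu,\ q_j(0)=0\}.$$

By Lemma 5 with $J=\mathcal V\setminus\{j\}$, the projection $q\mapsto q_j$ has bounded fibers on $Z_j$. By Lemma 2 these fibers are finite. The image lies in the hyperplane $q_j(0)=0$, so $\dim Z_j\le2n-1$.

Now project $\bigcup_jZ_j$ to the coordinate $q_1$. The image lies in a proper algebraic subset of $\mathbb C^{2n}$, and such a subset cannot contain $\mathbb R^{2n}$. Fix a real $q_1$ outside it.

*Step 3: solution of a scaled problem.* The real solutions $q'$ of $H_0(q_1,q')=z^\mu$ form a compact set. Choose a bounded open neighborhood $U$ of this set such that $q_j(0)\ne0$ on $\overline U$ for all $j$. Put

$$p_\epsilon(z)=\epsilon^np(z/\epsilon),\qquad \chi_\epsilon(z)=\epsilon^\nu\chi^*(z/\epsilon).$$

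These depend continuously on $\epsilon\geq0$, with $p_0=z^n$ and $\chi_0=z^\nu$. Divide:

$$\chi_\epsilon=p_\epsilon B_\epsilon+R_\epsilon,\qquad R_\epsilon\in\mathcal P_n.$$

Then $B_\epsilon\to z^\mu$ and $R_\epsilon\to0$ as $\epsilon\to0$.

On $\overline U$, the product $q_1\cdots q_N$ is coprime to $z^n$. By compactness it is coprime to $p_\epsilon$ for all small $\epsilon$. The linear equation

$$\operatorname{rem}_{p_\epsilon}(N\gamma q_1\cdots q_N)=R_\epsilon$$

therefore has a unique solution $\gamma=\gamma_\epsilon(q')\in\mathcal P_n$. It is jointly continuous in $(\epsilon,q')$ and vanishes at $\epsilon=0$. Hence, uniformly on $\overline U$,

$$H\big(p_\epsilon,\gamma_\epsilon(q'),q_1,q'\big)-B_\epsilon\ \longrightarrow\ H_0(q_1,q')-z^\mu.$$

By Step 1 and Lemma 1, the left side has a zero in $U$ for some $\epsilon>0$. At this zero, the determinant (7) with $f=p_\epsilon$ equals $p_\epsilon\chi_\epsilon$.

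*Step 4: construction of the protocol.* Replace $q_i(z)$, $d_i(z)$ and $\gamma(z)$ by

$$\epsilon^{-2n}q_i(\epsilon z),\qquad \epsilon^{-n}d_i(\epsilon z),\qquad \epsilon^n\gamma(\epsilon z).$$

The $d_i$ remain monic, and now

$$\det T=p\chi^*,\qquad \omega_id_i\equiv\gamma q_i,\qquad \chi^*\equiv N\gamma q_1\cdots q_N.$$

Since $\chi^*$ is coprime to $p$, so are $\gamma$, all $q_i$ and all $d_i$.

Choose the constant row $g$ with $g\phi\equiv1/\gamma$. The polynomial $q_i-\omega_id_i\,g\phi$ has degree less than $2n$ and is divisible by $p$. It therefore equals $p\,\rho_i\phi$ for a constant row $\rho_i$. Set

$$K_i=\omega_id_i\,g+p\,\rho_i.$$

Then $\deg K_i\le n$, $K_i\phi=q_i$ and $K_i\equiv\omega_id_ig$, as required. Finally, $\chi^*=z^\nu$ is admissible because $A$ is invertible. ∎

**Remark 3.** On undirected networks the $\omega_i$ are equal, so the congruence in Lemma 4 does not involve the weights. If the weights are slightly perturbed and remain symmetric, the same protocol still converges to the exact average. Finite termination is lost: a perturbation of size $\delta$ gives a rate $O(\delta^{1/\nu})$.

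**Remark 4.** Theorems 2 and 3 are existence results. As with the eigenvalue-based schedules in [10], the parameters are designed with knowledge of the network. No bound is claimed on their size, on the transient, or on the cost of computing them.

### D. Fewer Than $n$ Taps Are Not Enough

**Theorem 4.** Consider $n$th-order integrators on an undirected star with $N\ge3n$ agents. For all edge weights outside a set of measure zero, no protocol (3) with $M<n$ reaches average consensus in finite time.

*Proof.* Label the center $0$ and the leaves $1,\dots,\ell$, where $\ell=N-1$. Let $w_1,\dots,w_\ell$ be the weights. Suppose that a protocol reaches average consensus in finite time. By adding zero coefficients, we may take $M=n-1$.

Put $k_i=q_i/d_i$. The argument uses the protocol only through these ratios. We may therefore cancel the common factors of $d_i$ and $q_i$, and then restore the degree of $d_i$ by multiplying both by a power of $z$. After this, $d_i$ and $q_i$ have no common nonzero root, and $q_i\in\mathcal P_{2n-1}$.

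For the initial states $x_i(0)=b\xi_i$, equations (2)–(3) give $\hat x_i=\phi\,(G\xi)_i$, where

$$G=\big(pI+\operatorname{diag}(k_i)\mathcal L\big)^{-1}=T^{-1}\operatorname{diag}(d_i).$$

The constant $1$ is a linear combination of the entries of $\phi$. Finite-time average consensus therefore implies that

$$E=G-\frac{\mathbf 1\mathbf 1^T}{Np}$$

has no poles except at $z=0$.

*Step 1: a common congruence.* The definition of $G$ gives

$$\operatorname{diag}(k_i)\,\mathcal LE=I-\tfrac1N\mathbf 1\mathbf 1^T-pE.\tag{8}$$

The diagonal entries on the right are nonzero at $z=1$. Hence each $k_i$ is not identically zero, and $1/k_i$ has no pole at $z=1$.

Multiply (8) on the left by the row with entries $1/k_i$. Since $\mathbf 1^T\mathcal L=0$, we get $1/k_j\equiv\frac1N\sum_i1/k_i$ for every $j$. So there is one $\gamma\in\mathcal P_n$ with $d_j\equiv\gamma q_j$ for all $j$.

Define the linear map $\Lambda h=\operatorname{rem}_p(\gamma h)$. For the leaves, put $h_i=pd_i+w_iq_i$, which is monic of degree $2n-1$. Since $\deg d_j=n-1$,

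$$d_0=\Lambda q_0,\qquad w_id_i=\Lambda h_i.\tag{9}$$

In particular, $w_i$ is the coefficient of $z^{n-1}$ in $\Lambda h_i$. Taking the Schur complement of the leaves in $T$ gives

$$\chi=(\Lambda q_0)\prod_{i=1}^\ell h_i+q_0\sum_{i=1}^\ell(\Lambda h_i)\prod_{j\ne i}h_j.\tag{10}$$

*Step 2: every root of $\chi$ is a root of $z\,p\,d_0$.* Let $\chi(\zeta)=0$ with $\zeta\notin\{0,1\}$, and choose $v\ne0$ with $v^TT(\zeta)=0$. The matrix $G$ has no pole at $\zeta$, and $TG=\operatorname{diag}(d_i)$. Hence $v_id_i(\zeta)=0$ for all $i$.

It follows that $v^TQ(\zeta)\mathcal L=0$, so $v_iq_i(\zeta)=c$ is independent of $i$. At an index with $v_i\ne0$ we have $d_i(\zeta)=0$ and thus $q_i(\zeta)\ne0$. So $c\ne0$. Then $v_0\neq0$, which gives $d_0(\zeta)=0$.

*Step 3: for fixed $\gamma$, $q_0$ and $\chi$ with $\Lambda q_0\ne0$, equation (10) has finitely many solutions in monic complex polynomials $h_i$ of degree $2n-1$.* By Lemma 2, it suffices to show that the solutions are bounded. Suppose they are not. The right side of (10) is linear in each $h_i$. Dividing by $\prod_i\|h_i\|\to\infty$ and passing to a subsequence, we obtain nonzero polynomials $\tilde h_i$ with

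$$\frac{\Lambda q_0}{\gamma q_0}+\sum_{i=1}^\ell\frac{\Lambda\tilde h_i}{\gamma\tilde h_i}=0.\tag{11}$$

Recall that $p=(z-1)^n$, and let $h\neq0$. If $\gamma h$ vanishes at $z=1$ to order at least $n$, then $\Lambda h=0$. Otherwise, $\Lambda h/(\gamma h)\to1$ as $z\to1$. The first term of (11) is of the second kind. So the left side of (11) tends to a positive integer as $z\to1$, which is a contradiction.

*Step 4: dimension count.* Let $X$ be the set of real tuples $(\gamma,q_0,h_1,\dots,h_\ell)$, with $\gamma\in\mathcal P_n$, $q_0\in\mathcal P_{2n-1}$ and $h_i$ monic of degree $2n-1$, such that:

- $\Lambda q_0$ is monic of degree $n-1$;
- every root of the right side of (10) is a root of $z\,p\,\Lambda q_0$.

This set is semialgebraic. On $X$, the right side of (10) is monic of degree $n-1+\ell(2n-1)$. For given $(\gamma,q_0)$, it can therefore be only one of finitely many polynomials. By Step 3, the projection of $X$ to $(\gamma,q_0)$ has finite fibers.

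The image of this projection lies in a hypersurface of $\mathbb R^{3n-1}$, because $\Lambda q_0$ is monic. Hence $\dim X\le3n-2$. By (9) and Step 2, every weight vector that admits finite-time average consensus lies in the image of $X$ under a fixed polynomial map. This image has dimension at most $3n-2<\ell$, so it has measure zero in $\mathbb R^\ell$. ∎

For $n$th-order integrators, Theorems 2–4 give the exact number of taps needed to cover all networks:

| Finite-time objective | $n=1$ | $n=2$ | General $n$ |
|---|---|---|---|
| Consensus | 1 | 0 | $n \bmod 2$ |
| Average consensus | 1 | 2 | $n$ |

**Remark 5.** Theorem 4 concerns agents that measure only the sum $y_i$. Suppose instead that each edge of an undirected network may have its own gain:

$$u_i=-\sum_jK_{ij}(x_i-x_j),\qquad K_{ij}=K_{ji}.$$

Then $\sum_iu_i=0$, so the average is preserved. Use only a spanning tree, with incidence matrix $\mathcal B$. The disagreement polynomial is $\det(pI+Q\mathcal B^T\mathcal B)$, where $Q$ is diagonal with entries $K_{ij}\phi$. Since $\mathcal B^T\mathcal B$ is positive definite, Theorem 1 gives memoryless average consensus in $n(N-1)$ steps for every even $n$.

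## V. Extension to Formation Control

Consider second-order agents with positions $s_i$, velocities $v_i$ and desired offsets $\delta_i$. Vector positions are treated coordinate by coordinate. In the measurement $y_i$, replace each state $x_j=[s_j,v_j]^T$ by $x_j-[\delta_j,0]^T$. Since $A$ fixes $[\delta_j,0]^T$, the shifted states obey (2). Theorems 2 and 3 then give the following result, in which bars denote averages over the agents.

**Corollary 1.** On every strongly connected network, there is a memoryless protocol for which $s_i-s_j=\delta_i-\delta_j$ and $v_i=v_j$ for all $k\ge2N-2$. There is also a two-tap protocol for which

$$s_i(k)=\bar s(0)+k\tau\bar v(0)+\delta_i-\bar\delta,\qquad v_i(k)=\bar v(0)$$

for all $k\ge4N-2$. In both cases the parameters do not depend on the offsets.

## VI. Numerical Examples

All examples use second-order agents with $\tau=1$ and unit weights, so that $p=(z-1)^2$ and $\phi=[1,\ z-1]^T$. The values below are exact. Put $g=[1,\ 2]$, for which $p+g\phi=z^2$.

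### A. Memoryless Consensus on a Path

On the path $1-2-3-4$ we have $\kappa=3+2\sqrt2$. The optimal rates in [5] are $r_0^*\approx0.841$ and $r_1^*\approx0.729$. Take instead $M=0$ and

$$K_1=[1,\ 2],\qquad K_2=0,\qquad K_3=\big[1-\tfrac{\sqrt2}{2},\ 1\big],\qquad K_4=[2+\sqrt2,\ 2].$$

Then $p+q_1=z^2$ and $(p+2q_3)(p+q_4)-q_3q_4=z^4$. All agents agree with agent 2 after four steps.

### B. Two-Tap Average Consensus on a Path

On the same path, let the end agents use $u_i(k)=-gy_i(k)$, and let the two inner agents use

$$u_i(k)=u_i(k-1)-\tfrac12u_i(k-2)-\tfrac12gy_i(k).$$

Omit the unused registers of the end agents. On vectors that are even and odd under reflection of the path, $T$ has determinants $z^4p$ and $z^6$, respectively. The congruence of Lemma 4 holds, so average consensus is reached in six steps. One trajectory is listed below.

| $k$ | Positions | Velocities |
|---|---|---|
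| 0 | $(1,0,0,0)$ | $(0,0,0,0)$ |
| 1 | $(1,0,0,0)$ | $(-1,\frac12,0,0)$ |
| 2 | $(0,\frac12,0,0)$ | $(1,-\frac12,\frac12,0)$ |
| 3 | $(1,0,\frac12,0)$ | $(-\frac32,\frac14,-\frac14,1)$ |
| 4 | $(-\frac12,\frac14,\frac14,1)$ | $(1,0,0,-1)$ |
| 5 | $(\frac12,\frac14,\frac14,0)$ | $(-\frac14,0,0,\frac14)$ |
| 6 | $(\frac14,\frac14,\frac14,\frac14)$ | $(0,0,0,0)$ |

### C. Two-Tap Average Consensus on a Star

For a star with $N\geq3$ agents, $\kappa=N$, so $r_1^*\to1$ as $N\to\infty$. Let the leaves use $u_i=-gy_i$, and let the center use

$$u_0(k)=\tfrac{N-1}{N}\big(2u_0(k-1)-u_0(k-2)\big)-\tfrac1N\,gy_0(k).$$

Each difference of two leaves has characteristic polynomial $z^2$. The subsystem formed by the center and the mean of the leaves has characteristic polynomial $z^4p$. The congruence of Lemma 4 holds again, so average consensus is reached in four steps for every $N$.

## VII. Conclusion

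The eigenratio limits on memory-accelerated consensus result from requiring all agents to use the same parameters. With constant agent-dependent parameters, second-order agents reach consensus in finite time without memory, and they reach the exact average with two taps on every strongly connected network. For $n$th-order integrators, the exact memory requirements are $n\bmod2$ and $n$, respectively, independently of the size of the network. The best rate under a prescribed bound on the gains, and a distributed method for computing the parameters, remain open.

## References

[1] L. Xiao and S. Boyd, "Fast linear iterations for distributed averaging," *Systems & Control Letters*, vol. 53, 2004.

[2] K. You and L. Xie, "Network topology and communication data rate for consensusability of discrete-time multi-agent systems," *IEEE Trans. Automatic Control*, vol. 56, 2011.

[3] J.-W. Yi, L. Chai, and J. Zhang, "Convergence rate of accelerated average consensus with local node memory: Optimization and analytic solutions," arXiv:2110.09678.

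[4] J. Dai, J.-W. Yi, and L. Chai, "Optimal memory scheme for accelerated consensus over multi-agent networks," arXiv:2112.07108.

[5] J. Dai, J.-W. Yi, and L. Chai, "Accelerating the convergence rate of consensus for second-order multi-agent systems by memory information," arXiv:2303.14023.

[6] A. N. Montanari, A. E. D. Barioni, C. Duan, and A. E. Motter, "Optimal flock formation induced by agent heterogeneity," arXiv:2504.12297.

[7] S. Sundaram and C. N. Hadjicostis, "Finite-time distributed consensus in graphs with time-invariant topologies," *Proc. American Control Conference*, 2007.

[8] S. Segarra, A. G. Marques, and A. Ribeiro, "Distributed linear network operators using graph filters," arXiv:1510.03947.

[9] J. M. Hendrickx, R. M. Jungers, A. Olshevsky, and G. Vankeerberghen, "Graph diameter, eigenvalues, and minimum-time consensus," *Automatica*, vol. 50, 2014.

[10] J. Dai, J.-W. Yi, and L. Chai, "Fast consensus of high-order multi-agent systems," arXiv:2205.08063.

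[11] J. P. Corfmat and A. S. Morse, "Decentralized control of linear multivariable systems," *Automatica*, vol. 12, 1976.

[12] M. S. Ravi, J. Rosenthal, and X. A. Wang, "On decentralized dynamic pole placement and feedback stabilization," *IEEE Trans. Automatic Control*, vol. 40, 1995.

[13] S. Friedland, "On inverse multiplicative eigenvalue problems for matrices," *Linear Algebra Appl.*, vol. 12, 1975.

[14] J. C. Alexander, "The additive inverse eigenvalue problem and topological degree," *Proc. Amer. Math. Soc.*, vol. 70, 1978.

[15] A. Eremenko and A. Gabrielov, "The Wronski map and Grassmannians of real codimension 2 subspaces," *Comput. Methods Funct. Theory*, vol. 1, 2001.

[16] J. H. Drew, C. R. Johnson, D. D. Olesky, and P. van den Driessche, "Spectrally arbitrary patterns," *Linear Algebra Appl.*, vol. 308, 2000.

[17] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

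[18] K. Deimling, *Nonlinear Functional Analysis*. Springer, 1985.

[19] D. Mumford, *Algebraic Geometry I: Complex Projective Varieties*. Springer, 1976.

[20] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.
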